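# THE COST OF CONVEXITY FOR LOCAL STRONG HOMOGENEITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that a potential function with a kink at zero makes the strongly homogeneous zones of a regularized estimate stable under small perturbations of the data. These zones need not be those of the original signal. We determine what it costs to obtain the true zones with a convex regularizer in least-squares denoising. The true zones are required for all noise of norm at most $\xi$, but only for signals whose nonzero differences (knots) are large enough.

The least worst-case bias compatible with this requirement is exactly $\xi$ times the maximal length of a normalized trajectory of orthogonal projections. We evaluate it for differences of a fixed order $m\ge2$ and signals with $M$ samples and at most $s$ well-separated knots, when $M/s$ exceeds a constant. It lies between $\xi(cM/s)^s$ and $\xi(CM/s)^s$, where $c$ and $C$ depend only on $m$. It can therefore be exponential in $M$ for linear zones, whereas it is always polynomial for constant zones. The lower bound holds for every nonexpansive estimator. For every $\varepsilon>0$, a concave potential gives a $(1+\varepsilon)$-Lipschitz estimator that meets the requirement and whose bias vanishes as the knots grow.

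**Key words.** regularization, strong homogeneity, proximal point, trend filtering, pattern recovery, products of projections, lower bounds

**AMS subject classifications.** 49J52, 47H09, 41A15, 62J07, 94A12

## 1. Introduction.

A signal $x\in\mathbb R^M$ is to be estimated from data $y=x+n$ by

$$\mathcal X(y):=\arg\min_z\mathcal E_y(z),\qquad \mathcal E_y(z):=\|z-y\|^2+\Phi(z),\tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. The structure of $x$ is described by linearly independent *differences* $g_k^Tx$, $k\in\mathcal S^\circ$. Its *strongly homogeneous zones* are given by $\mathcal J(x):=\{k:g_k^Tx=0\}$, and we call the remaining indices its *knots*. First differences give constant zones and second differences give linear zones.

Nikolova [12] studied regularizers $\Phi(z)=\beta\sum_k\varphi(g_k^Tz)$. When the potential function (PF) $\varphi$ is nonsmooth at zero, her Theorems 6.1 and 6.2 give, under nondegeneracy conditions, a radius $\xi>0$ such that $\mathcal J\circ\mathcal X$ is constant within distance $\xi$ of $y$. This applies equally to

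$$\text{modulus: }\ \varphi(t)=|t|,\qquad\text{concave: }\ \varphi(t)=\alpha|t|/(1+\alpha|t|).\tag{1.2}$$

Her experiments, however, distinguish the two. Under two noise samples the concave PF returns identical zones and the modulus does not [12, Figures 8.4 and 8.5].

This suggests a stronger property. Center the ball at the original signal, ask for the zones of that signal, and use one radius for all signals with large enough knots. We call such an estimator *faithful*. We ask whether some convex regularizer is faithful, and how much bias it must then introduce. The regularizer may be any proper, lower semicontinuous, convex function, and it may be designed for the class of signals.

*For differences of order $m\ge2$ and signals with at most $s$ well-separated knots, with $M/s$ above a constant, we prove that the least bias of a faithful convex regularizer lies between*

$$\xi\,(cM/s)^s\quad\text{and}\quad\xi\,(CM/s)^s,\tag{1.3}$$

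*where $c,C>0$ depend only on $m$* (Theorem 5.2). For fixed $s$ the order is exactly $\xi M^s$, so each further knot costs a factor $M$. When $s$ is a small multiple of $M$, the bias is $\xi e^{\Theta(M)}$. No nonexpansive map $\mathcal X$ does better, whether or not it has the form (1.1).

Earlier results on exact recovery mostly concern a given regularizer. Total variation creates false jumps inside staircases [14], a defect that suitable concave weights can remove [7]. Recovery by a given convex penalty, such as $\ell_1$ trend filtering [8], is governed by irrepresentability conditions [18]. For a polyhedral penalty, failure of such a condition bounds the probability of recovery by $1/2$ [20, 5]. These results leave open whether another convex penalty would succeed at a moderate cost.

The bias of convex penalties on large signals is also a familiar theme. Fan and Li [4] discuss it for scalar thresholding, and Bellec [1] identifies it for a given seminorm. Limits over classes of convex penalties are known for the risk under Gaussian designs [3] and for recovery from incomplete measurements [17]. To our knowledge, the least bias needed for exact recovery of zones has not been determined before, and no superpolynomial lower bound was known.

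Our proofs use products of projections. That their trajectories have finite length is known [6]. The correspondence between bounded variation of trajectories and norms that decrease in proportion to each step is due to Beyn, Elsner, and Vladimirov [2, 19], and our optimal regularizer is a seminorm of their type. Small projection steps lose little energy, a fact exploited, for example, in [9]. The new points are the identity between length and bias, and the two-sided estimate of this length for splines.

**Organization of the paper.** Section 2 contains the definitions. The least bias is expressed as a length in section 3. This length is bounded below in section 4 and above in section 5. Section 6 treats Gaussian noise and signals of bounded amplitude. The concave PF is examined in section 7, and section 8 concludes. Two proofs are deferred to the appendix.

## 2. Faithful recovery of strongly homogeneous zones.

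### 2.1. Notion of faithfulness.

For $K\subseteq\mathcal S^\circ$, put
$$V_K:=\{x:g_k^Tx=0\text{ for all }k\notin K\}.$$
Let $P_K$ be the orthogonal projector onto $V_K$, and $Q_K:=I-P_K$. Fix vectors $a_k$ with $g_j^Ta_k=\delta_{jk}$. Then $V_K$ is spanned by $V_\emptyset$ and the $a_k$, $k\in K$.

A *model* is a family $\mathcal K$ of subsets of $\mathcal S^\circ$ that is closed under taking subsets and contains a nonempty set. Its signals form $\Sigma:=\bigcup_{K\in\mathcal K}V_K$. Let $\Sigma_\Delta$ consist of the $x\in\Sigma$ with $|g_k^Tx|\ge\Delta$ at every knot $k$.

**DEFINITION 2.1.** *Let $\xi>0$. A map $\mathcal X:\mathbb R^M\to\mathbb R^M$ is $\xi$-faithful on $\mathcal K$ if, for some $\Delta$,*
$$\mathcal J(\mathcal X(x+n))=\mathcal J(x)\quad\text{whenever }x\in\Sigma_\Delta\text{ and }\|n\|\le\xi.\tag{2.1}$$
*The bias of a map $\mathcal X$ on $\mathcal K$ is*
$$B(\mathcal X):=\lim_{\Delta\to\infty}\ \sup_{x\in\Sigma_\Delta}\|\mathcal X(x)-x\|\in[0,\infty].$$

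Knots too small to be detected thus play no part in either notion.

Write $\mathcal R(y):=y-\mathcal X(y)$. We use the following facts from [11]. If $\Phi$ is convex, then $\mathcal X$ and $\mathcal R$ are nonexpansive, that is, $1$-Lipschitz. Moreover, $\mathcal R$ is the gradient of the convex function $e(y):=\frac12\min_z\mathcal E_y(z)$.

### 2.2. Trajectories.

**DEFINITION 2.2.** *A trajectory with $T$ steps is a sequence $x_0,\dots,x_T$ with $x_i=P_{K_i}x_{i-1}$ and $K_i\in\mathcal K$. Its length is $\sum_i\|x_{i-1}-x_i\|$. Let $h(y)$ be the supremum of the lengths of all trajectories starting at $y$, and put*
$$\Lambda(\mathcal K):=\sup\{h(x):x\in\Sigma,\ \|x\|=1\}.$$

The number $\Lambda=\Lambda(\mathcal K)$ is finite. This follows from Theorem 5.1, whose proof does not use sections 3 and 4.

### 2.3. Splines with long zones.

For differences of order $m$, we have $\mathcal S^\circ=\{1,\dots,M-m\}$ and
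$$g_k^Tx=\sum_{j=0}^m(-1)^{m-j}\binom mj x[k+j].$$
Let $D$ be the matrix with rows $g_k^T$. We take $a_k[i]=\binom{i-k-1}{m-1}$ for $i>k$ and $a_k[i]=0$ for $i\le k$. For $m\ge2$, bounding the entries and using Pascal's rule gives
$$\|a_k\|\le M^{m-1/2},\qquad\|a_k-a_{k+1}\|\le M^{m-3/2}.\tag{2.2}$$

Our quantitative results assume the following.

(H) *The $g_k$ are the differences of order $m\ge2$, $s\ge1$ is an integer, and $M\ge m4^{m+1}s$.*

Put $L:=\lfloor M/(4ms)\rfloor$, so that $L\ge4^m$ and $L\ge M/(8ms)$. The model $\mathcal K_s$ consists of the sets $K$ with $\#K\le s$ such that the points of $K\cup\{0,M-m+1\}$ are at least $L$ apart. From now on, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

**LEMMA 2.3.** *Assume* (H) *and take $\mathcal K=\mathcal K_s$. With $\eta=CL^{3/2-m}$,*
$$|g_k^Tz|\le\eta\|z\|\quad\text{for all }U,K\in\mathcal K,\ k\in U\setminus K,\ z\in V_{U\cup K}.\tag{2.3}$$
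*When $K=\emptyset$, the factor $\eta$ can be replaced by $CL^{1/2-m}$.*

The proof is in the appendix.

## 3. The least bias of a convex regularizer.

### 3.1. An exact formula.

In this subsection the $g_k$ and the model are arbitrary. We first describe how a nonexpansive map acts on large signals.

**LEMMA 3.1.** *Let $\mathcal X$ be nonexpansive with $B:=B(\mathcal X)<\infty$, and put $\psi(z):=\sup_y\mathcal R(y)^Tz$. Then $\psi$ is finite on $\Sigma$, and for all $x,z\in\Sigma$ and $n\in\mathbb R^M$,*
$$\lim_{\lambda\to\infty}\mathcal R(\lambda x+n)^Tx=\psi(x),\qquad\psi(x)-\psi(z)\le B\|x-z\|.\tag{3.1}$$

*Proof.* Since $\mathcal X$ is nonexpansive, $\mathcal R$ is monotone and $2$-Lipschitz. For every $\Delta$ we have $\lambda x\in\Sigma_\Delta$ once $\lambda$ is large. Hence $\limsup_\lambda\|\mathcal R(\lambda x)\|\le B$, and $r_\lambda:=\mathcal R(\lambda x+n)$ stays bounded.

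For any $y$, monotonicity gives
$$(r_\lambda-\mathcal R(y))^Tx\ge\lambda^{-1}(r_\lambda-\mathcal R(y))^T(y-n)\longrightarrow0.$$
Thus $\liminf_\lambda r_\lambda^Tx\ge\psi(x)$, while $r_\lambda^Tx\le\psi(x)$ by definition. This proves the limit and the finiteness. Finally, let $\lambda\to\infty$ in
$$\psi(z)\ge\mathcal R(\lambda x)^Tx-\|\mathcal R(\lambda x)\|\,\|x-z\|.\qquad\square$$

**THEOREM 3.2.** *Let $\mathcal K$ be a model and $\xi>0$.*

(a) *Every nonexpansive map that is $\xi$-faithful on $\mathcal K$ has bias at least $\xi\Lambda$.*

(b) *The function $h$ is a seminorm. The estimator* (1.1) *with $\Phi=2\xi h$ is $\xi$-faithful on $\mathcal K$, and its bias equals $\xi\Lambda$.*

*Proof.* (a) We may suppose that the bias $B$ is finite. Let $K\in\mathcal K$, $x\in V_K$, and $w\perp V_K$. If $\mathcal X(\lambda x+n)\in V_K$, then $\mathcal R(\lambda x+n)^Tw=n^Tw$, and so
$$\psi(x+w)\ge\mathcal R(\lambda x+n)^Tx+n^Tw.\tag{3.2}$$
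For $w\neq0$ take $n=\xi w/\|w\|$. By faithfulness, (3.2) holds for all large $\lambda$. Then (3.1) yields
$$\psi(x+w)\ge\psi(x)+\xi\|w\|.$$

Each step of a trajectory goes from such a point $x+w$ to $x$. Consider a trajectory starting at a unit vector $x_0\in\Sigma$, and append a projection onto $V_\emptyset$. It now ends at $P_\emptyset x_0$. Its length $\ell$ therefore satisfies
$$\xi\ell\le\psi(x_0)-\psi(P_\emptyset x_0)\le B\|Q_\emptyset x_0\|\le B.$$

(b) For fixed sets $K_i$, the length is a seminorm of the starting point. So $h$ is a seminorm. Its definition gives
$$h(z)\le(1+\Lambda)\|z\|,\qquad h(z)\ge\|Q_Kz\|+h(P_Kz)\quad(K\in\mathcal K).$$
If $K\in\mathcal K$ and $\|Q_Ky\|\le\xi$, it follows that
$$\mathcal E_y(z)-\mathcal E_y(P_Kz)\ge\|Q_Kz\|^2-2(Q_Kz)^TQ_Ky+2\xi\|Q_Kz\|\ge\|Q_Kz\|^2.$$
Hence $\mathcal X(y)\in V_K$, and no false knot appears.

Optimality and the subadditivity of $h$ give $\mathcal R(y)^Tv\le\xi h(v)$ for all $v$. In particular,
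$$\|\mathcal R(y)\|^2\le\xi h(\mathcal R(y)).\tag{3.3}$$
Thus $\|\mathcal R(y)\|\le\xi(1+\Lambda)$, and no true knot is lost when $\Delta>\xi(2+\Lambda)\max_k\|g_k\|$. This proves faithfulness.

For $x\in V_K$ we have $\mathcal R(x)\in V_K\subseteq\Sigma$, so (3.3) gives $\|\mathcal R(x)\|\le\xi\Lambda$. By (a), the bias equals $\xi\Lambda$. $\square$

Part (a) uses only the inclusion $\supseteq$ in (2.1). The theorem also covers data $y=\tilde Ax+n$ with $\tilde A$ invertible, by taking $\tilde Ax$ as the unknown. Bias and nonexpansiveness are then measured in the data space.

### 3.2. Example: constant zones.

Let $m=1$, and consider the clustering penalty $\Phi_0(x)=\sum_{i<j}|x[i]-x[j]|$ of [16]. The projector $P_K$ averages $x$ over each block of a partition. By Jensen's inequality, this does not increase the total contribution of the pairs taken from two different blocks. It cancels the contribution of the pairs inside the blocks $I$, which is at least
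$$\Big(\sum_I\ \sum_{i<j\text{ in }I}(x[i]-x[j])^2\Big)^{1/2}\ge\|Q_Kx\|.$$
Hence $h(x)\le\Phi_0(x)\le M^{3/2}\|x\|$. *For constant zones, $\Lambda\le M^{3/2}$ for every model.*

## 4. Long trajectories.

Moving a knot back and forth between two adjacent sites destroys very little of the signal at each move. Before each small piece is destroyed, we use it to start a trajectory that involves a further knot. The lengths then multiply.

### 4.1. The recursive step.

Let $\tau\notin K$ and $K\cup\{\tau\}\in\mathcal K$, and put $u=Q_Ka_\tau$. We say that $(K,\tau)$ *yields $\mu$ in $T$ steps* if some trajectory with $T$ steps starts at $u$, uses only sets containing $K$, and has length at least $\mu\|u\|^2$.

**LEMMA 4.1.** *With this notation, let $\tau'\notin K\cup\{\tau\}$ and $K':=K\cup\{\tau'\}\in\mathcal K$. Put $r=Q_{K'}a_\tau$ and $N=\lceil\|u\|^2/\|r\|^2\rceil$.*

(a) *The pair $(K,\tau)$ yields $1/(2\|r\|)$ in $3N$ steps.*

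(b) *If a pair $(K',\kappa)$ yields $\mu$ in $T$ steps, then $(K,\tau)$ yields $\mu\,|a_\kappa^Tr|/(2\|r\|^2)$ in $N(T+3)$ steps.*

*Proof.* Note that $Q_{K'}u=r\ne0$. Suppose that a trajectory of length $\ell$ starts at $u$ and uses only sets containing $K'$. Projecting its endpoint onto $V_{K'}$ gives $P_{K'}u$. This vector is orthogonal to $V_K$, and $u^TP_{K'}u=\|u\|^2-\|r\|^2$. A further projection onto $V_{K\cup\{\tau\}}=V_K\oplus\mathbb Ru$ therefore gives
$$(1-\theta)u,\qquad\theta:=\|r\|^2/\|u\|^2.$$
Perform this whole round $N$ times. Since $N\theta\ge1$, the total length is at least
$$\ell\,\frac{1-(1-\theta)^N}{\theta}\ge\frac{\ell}{2\|r\|^2}\,\|u\|^2.$$

For (a), use the single step $P_{K'}$, which has length $\ell=\|r\|$.

For (b), put $v=Q_{K'}a_\kappa$. First project $u$ onto $V_{K'\cup\{\kappa\}}$, which gives
$$P_{K'}u+\frac{a_\kappa^Tr}{\|v\|^2}\,v.$$
Then apply the $T$ projections provided for $(K',\kappa)$. They all fix $P_{K'}u$, so $\ell\ge\mu|a_\kappa^Tr|$. $\square$

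### 4.2. The key feature of higher-order differences.

The ratio $a_\kappa^Tr/\|r\|^2$ is a regression coefficient of the kind found in irrepresentability conditions. For $m=1$ it is a hat function of $\kappa$, bounded by one [14, Lemma 2.6]. For $m\ge2$ it can be as large as the length of a zone, up to a constant.

**LEMMA 4.2.** *Consider differences of order $m\ge2$ and an integer $H>4^m$. Suppose that $\tau\in\mathcal S^\circ\setminus K'$, $\max K'=\tau+1$, and $\tau+(2m-1)H\le M-m$. Put $r=Q_{K'}a_\tau$. Then for some $j\in\{1,\dots,2m-1\}$,*
$$|a_{\tau+jH}^Tr|\ge4^{-m}H\,\|r\|^2.$$

*Proof.* Put $F_k=a_k^Tr/\|r\|^2$ for $k\in\mathcal S^\circ$, and extend $F$ by zero. Then $F_\tau=1$ and $F_{\tau+1}=0$. Since $r\perp\ker D$ and $g_j^Ta_k=\delta_{jk}$, we have $r=\|r\|^2D^TF$.

The vector $r$ has no knot beyond $\tau+1$, so $(DD^TF)_k=0$ for $\tau+2\le k\le M-m$. Up to sign, this entry is the difference of order $2m$ of $F$ on the sites $k-m,\dots,k+m$. Hence $F$ agrees on $[\tau+2-m,M]$ with a polynomial $p$ of degree at most $2m-1$. *Because $m\ge2$, this interval contains both $\tau$ and $\tau+1$.*

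Let $p^*=\max_{0\le j\le2m-1}|p(\tau+jH)|$. The $i$th forward difference $d_i$ of $p$ at $\tau$, with step $H$, satisfies $|d_i|\le2^ip^*$ for $i\le 2m-1$. Also $|\binom{1/H}{i}|\le1/H$ for $i\ge1$. Newton's formula gives
$$1=|p(\tau+1)-p(\tau)|=\Big|\sum_{i=1}^{2m-1}\binom{1/H}{i}d_i\Big|\le\frac{4^mp^*}{H}.$$
So $p^*\ge4^{-m}H>1=p(\tau)$, and the maximum is attained at some $j\ge1$. $\square$

### 4.3. The lower bound.

**THEOREM 4.3.** *Assume* (H). *In the model $\mathcal K_s$ there is a trajectory of length at least $(cM/s)^s$ that starts at a unit vector of the form $Q_\emptyset a_\tau/\|Q_\emptyset a_\tau\|$. It has at most $C_{m,s}M^{2s}$ steps, where $C_{m,s}$ depends only on $m$ and $s$.*

*Proof.* Put $H=L+1$, $\tau_1=H$, and $K_0=\emptyset$. Given $\tau_i$, let $K_i=K_{i-1}\cup\{\tau_i+1\}$. If $i<s$, let $\tau_{i+1}=\tau_i+jH$ be the point that Lemma 4.2 provides for $(\tau,K')=(\tau_i,K_i)$.

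All the candidate points are at most $H+(s-1)(2m-1)H$, and
$$H+(s-1)(2m-1)H+H+m\le2msH\le4msL\le M.$$
So the lemma applies at each stage, and the points $\tau_i$, $\tau_i+1$ are at distance at least $L$ from $0$ and from $M-m+1$. Moreover, $\tau_{i+1}-(\tau_i+1)\ge L$. Hence $K_i$ and $K_{i-1}\cup\{\tau_i\}$ belong to $\mathcal K_s$ for $1\le i\le s$.

By (2.2), $\|Q_{K_s}a_{\tau_s}\|\le\|a_{\tau_s}-a_{\tau_s+1}\|\le M^{m-3/2}$. Apply Lemma 4.1(a) to $(K_{s-1},\tau_s)$, and then Lemma 4.1(b) to $(K_{i-1},\tau_i)$ for $i=s-1,\dots,1$. It follows that $(\emptyset,\tau_1)$ yields
$$\mu=\frac{1}{2M^{m-3/2}}\Big(\frac{H}{2\cdot4^m}\Big)^{s-1}.$$

The vector $u=Q_\emptyset a_{\tau_1}$ satisfies $g_{\tau_1}^Tu=1$, so $\|u\|\ge cL^{m-1/2}$ by Lemma 2.3. After division by $\|u\|$, the trajectory has length at least
$$\mu\|u\|\ge cL\Big(\frac LM\Big)^{m-3/2}\Big(\frac{L}{2\cdot4^m}\Big)^{s-1}.$$
Since $L\ge M/(8ms)$ and $s^{-m}\ge2^{-ms}$, this is at least $(cM/s)^s$.

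Finally, in each use of Lemma 4.1 we have $g_\tau^Tr=1$, so $\|r\|\ge1/\eta$ by (2.3). Thus $N\le1+\eta^2M^{2m-1}\le C_{m,s}M^2$ at each of the $s$ levels. This gives the bound on the number of steps. $\square$

## 5. The exact order of the bias.

### 5.1. An upper bound for any model.

Let $v(U)$ be the volume of the parallelepiped spanned by the vectors $Q_\emptyset a_k$, $k\in U$, with $v(\emptyset)=1$. For $k\in U$,
$$v(U)=v(U\setminus k)\,\|Q_{U\setminus k}a_k\|.\tag{5.1}$$

**THEOREM 5.1.** *Let the $g_k$ be any linearly independent vectors. Let $\mathcal K$ be a model whose sets have at most $s$ elements, and let $\eta$ satisfy* (2.3). *Then*
$$\Lambda\le2\cdot72^s\max_{U\in\mathcal K}\eta^{\#U}v(U).$$

The choice $\eta=\max_k\|g_k\|$ is always allowed, so $\Lambda$ is always finite.

*Proof.* We construct a function that decreases at each step in proportion to the length of the step.

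• *Weights.* Let $\omega(U)$ be the least power of two that is at least $(8\eta)^{\#U}v(U)$. For $k\in U$ put $\gamma=\|Q_{U\setminus k}a_k\|$. Applying (2.3) to $Q_{U\setminus k}a_k$ gives $\eta\gamma\ge1$. By (5.1),
$$\omega(\emptyset)=1,\qquad\omega(U)\ge4\eta\gamma\,\omega(U\setminus k)\ge\omega(U\setminus k).$$

Let $K\in\mathcal K$, $k\in U\setminus K$, and $t=g_k^TP_Ux=g_k^T(P_Ux-P_Kx)$. By (2.3), $|t|\le\eta(\|Q_Ux\|+\|Q_Kx\|)$. Since $P_Ux-tQ_{U\setminus k}a_k\in V_{U\setminus k}$, we also have $\|Q_{U\setminus k}x\|\le\|Q_Ux\|+|t|\gamma$. Therefore
$$\omega(U\setminus k)\|Q_{U\setminus k}x\|\le\tfrac12\,\omega(U)\big(\|Q_Ux\|+\|Q_Kx\|\big).\tag{5.2}$$

• *The function.* For integers $0\le i\le s$ and $l\ge0$, put
$$f_{i,l}(x):=\min\{\omega(U)\|Q_Ux\|:U\in\mathcal K,\ \#U\le i,\ \omega(U)\le2^l\},$$
$$\Psi(x):=\sum_{i,l}9^{-i}4^{-l}f_{i,l}(x).$$
Taking $U=\emptyset$ shows that $0\le\Psi(x)\le\frac32\|x\|$.

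Consider a step from $x\in\Sigma$ to $x'=P_Kx$, of length $\delta>0$. For $U\subseteq K$,
$$\|Q_Ux'\|^2=\|Q_Ux\|^2-\delta^2.\tag{5.3}$$
Call $(i,l)$ *good* if the minimum defining $f_{i,l}(x)$ is attained at a subset of $K$, and *bad* otherwise. For a good pair, $f_{i,l}$ does not increase during the step. For a bad pair, it increases by at most $2^l\delta$.

• *Each bad level forces a decrease.* Call $l$ a bad level if some $(i,l)$ is bad, and take the least such $i$. Then $i\ge1$. Apply (5.2) to a minimizer $U$ for $(i,l)$ and some $k\in U\setminus K$. This gives
$$f_{i-1,l}(x)\le\tfrac12f_{i,l}(x)+\tfrac12\,2^l\delta.$$
Since $f_{i,l}\le f_{i-1,l}$, we obtain $f_{i-1,l}(x)\le2^l\delta$.

The pair $(i-1,l)$ is good, so it has a minimizer $W\subseteq K$. Write $j=\#W<i$ and $2^p=\omega(W)$, and *assign* the level $l$ to the pair $(j,p)$. The set $W$ is also a minimizer for $(j,p)$, so this pair is good. Moreover, $\|Q_Wx\|\le2^{l-p}\delta$. By (5.3), the term $(j,p)$ of $\Psi$ decreases by at least
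$$9^{-j}4^{-p}\,2^p\frac{\delta^2}{2\|Q_Wx\|}\ge\tfrac12\,9^{-j}2^{-l}\delta.\tag{5.4}$$
On the other hand, all the bad pairs of level $l$ together increase $\Psi$ by at most
$$\sum_{i'>j}9^{-i'}4^{-l}2^l\delta=\tfrac18\,9^{-j}2^{-l}\delta.\tag{5.5}$$

• *Balance.* Fix a pair $(j,p)$ to which some level is assigned, and let $l_0$ be the least such level. Sum (5.5) over the levels assigned to this pair, and compare with (5.4) at $l_0$. The net decrease is at least $\frac14\,9^{-j}2^{-l_0}\delta$.

Now let $2^{l^*}=\Omega:=\max_U\omega(U)$. Since $x\in\Sigma$, we have $f_{s,l^*}(x)=0$, whereas $\|Q_Ux\|\ge\delta$ for every $U\subseteq K$. So $l^*$ is a bad level. The pair to which it is assigned has $j\le s-1$ and $l_0\le l^*$. Consequently,
$$\Psi(x)-\Psi(x')\ge\frac{9^{1-s}}{4\Omega}\,\delta.$$
Summing along a trajectory gives $\Lambda\le9^s\Omega$. Finally, $\Omega\le2\cdot8^s\max_U\eta^{\#U}v(U)$. $\square$

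### 5.2. The main result.

**THEOREM 5.2.** *Assume* (H) *and let $\xi>0$. Among the estimators* (1.1) *with convex $\Phi$ that are $\xi$-faithful on $\mathcal K_s$, the least bias $B^*$ is attained, and*
$$\xi\,(cM/s)^s\le B^*\le\xi\,(CM/s)^s.$$
*No nonexpansive map that is $\xi$-faithful on $\mathcal K_s$ has a smaller bias.*

*Proof.* By Theorems 3.2 and 4.3, only the upper bound on $\Lambda(\mathcal K_s)$ remains to be proved. We claim that every $U\subseteq\mathcal S^\circ$ with $i\ge1$ elements contains a $k$ such that
$$\|Q_{U\setminus k}a_k\|\le C(M/i)^{m-1/2}.\tag{5.6}$$

For $i\le2m$, this follows from (2.2). For $i>2m$, we have $\lfloor(i-1)/m\rfloor\ge i/(2m)$. Hence some $m+1$ consecutive points of $U$ span an interval of length $w\le2mM/i$. To the right of this interval, the corresponding $m+1$ vectors $a_k$ are polynomials of degree at most $m-1$. Some nontrivial combination of them therefore vanishes there. Scale it so that a coefficient of largest modulus equals one, and let $k$ be the index of that coefficient. The combination is supported on at most $w$ sites, and its entries are bounded by $(m+1)w^{m-1}$. This proves (5.6).

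By (5.1), (5.6), and Lemma 2.3, every $U\in\mathcal K_s$ satisfies
$$\eta^{\#U}v(U)\le\prod_{i=1}^{\#U}CL^{3/2-m}\Big(\frac Mi\Big)^{m-1/2}\le\prod_{i=1}^{s}\frac{CM}{s}\Big(\frac si\Big)^{m-1/2}.$$
Since $s^s/s!\le e^s$, the last product is at most $(CM/s)^s$. Theorem 5.1 completes the proof. $\square$

The lower bound passes to every larger model, such as that of all signals with at most $s$ knots.

## 6. Weaker requirements.

### 6.1. Gaussian noise.

One might hope to avoid the lower bound by accepting occasional failures. Let $n\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and put
$$\pi(x):=\limsup_{\lambda\to\infty}\ \mathbb P\big\{\mathcal J(\mathcal X(\lambda x+n))\supseteq\mathcal J(x)\big\}.$$
This is the probability of producing no false knot, in the limit of large amplitude. In the next theorem adjacent knots are allowed, so the signals may have jumps.

**THEOREM 6.1.** *Assume* (H), *and let $q,d\ge1$ be integers with $q(d+m)\le s$. Let $\mathcal X$ be nonexpansive, with finite bias $B$ on the model of all sets of at most $s$ knots. Then some signal $x$ of this model satisfies*
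$$\pi(x)\le\Big(\frac12+\frac{B}{\sigma\,(cM/s)^d}\Big)^q.$$

*Proof.* Let $G$ be the standard normal distribution function. Take $K$ in the model and $x\in V_K$. Let $w_1,\dots,w_q\perp V_K$ be nonzero and mutually orthogonal, with $x+w_i\in\Sigma$. On the event defining $\pi(x)$, inequality (3.2) holds for each $w_i$. The variables $n^Tw_i$ are independent. So (3.1) and Fatou's lemma give
$$\pi(x)\le\prod_{i=1}^qG(t_i/\sigma),\qquad t_i:=\frac{\psi(x+w_i)-\psi(x)}{\|w_i\|}.\tag{6.1}$$

Divide the sites into $q$ intervals, each of at least $\lfloor M/q\rfloor$ sites. Apply Theorem 4.3 in each interval, with $d$ in place of $s$. In interval $i$ this gives a trajectory $z^i_0,\dots,z^i_{T_i}$ that starts at a unit vector and has length $\ell_i\ge\ell:=(cM/s)^d$. Discard its steps of length zero.

Choose independent random indices $\nu_i\in\{1,\dots,T_i\}$ with
$$\mathbb P\{\nu_i=j\}=\|z^i_{j-1}-z^i_j\|/\ell_i.$$
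Let $x$ be the concatenation of the $z^i_{\nu_i}$. Let $w_i$ be $z^i_{\nu_i-1}-z^i_{\nu_i}$, extended by zero. Let $K$ consist of the sets used at these $q$ steps, together with the $m(q-1)$ differences that straddle two intervals. Then $\#K\le s$, and (6.1) applies.

Conditionally on the other indices, the expectation of $t_i$ over $\nu_i$ telescopes. It equals $\ell_i^{-1}$ times the difference of the values of $\psi$ at two points of $\Sigma$ whose distance is $\|z_0^i-z^i_{T_i}\|\le2$. By (3.1), $\mathbb E\,t_i\le2B/\ell$. Since $\log G$ is increasing and concave,
$$\mathbb E\sum_i\log G(t_i/\sigma)\le q\log G\big(2B/(\sigma\ell)\big).$$
Some choice of the indices gives a sum no larger than this mean. The result follows from $G(t)\le(1+t)/2$ for $t\ge0$. $\square$

For instance, suppose that $s\le\sqrt M$ and $B\le\sigma M^\gamma$, with $\gamma\ge0$ fixed. Take $d=\lfloor2\gamma\rfloor+1$. As $M\to\infty$, some signal has
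$$\pi(x)\le\big(\tfrac12+o(1)\big)^{\lfloor s/(d+m)\rfloor}.$$
In this range, polynomial bias forces the worst-case probability of recovery to be exponentially small in $s$.

### 6.2. Signals of bounded amplitude.

Definition 2.1 involves arbitrarily large signals. For convex regularizers and fixed $s$, polynomial amplitudes already suffice.

**PROPOSITION 6.2.** *Assume* (H), *take $\mathcal K=\mathcal K_s$, and let $\Delta\ge\xi>0$. Put $A=C_{m,s}M^{s+2m-1}\Delta^2/\xi$, with $C_{m,s}$ large enough. Suppose that $\Phi$ is convex and that* (2.1) *holds for those $x\in\Sigma_\Delta$ with $\|x\|\le A$. Then one of these signals, having a single knot, satisfies*
$$\|\mathcal X(x)-x\|\ge\tfrac14\,\xi\,(cM/s)^s.$$

*Proof.* Put $\rho=2sM^{m-1/2}\Delta$. Let $K\in\mathcal K_s$, let $x\in V_K$ with $\|x\|\le A-\rho$, and let $0\ne w\perp V_K$. Subtract $(g_k^Tx)a_k$ from $x$ for each knot with $|g_k^Tx|<\Delta$. This gives $x'\in V_K\cap\Sigma_\Delta$ with $\|x-x'\|\le\rho/2$.

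Put $y=x'+\xi w/\|w\|$. Then $\|x-y\|\le\rho$, and the hypothesis gives $\mathcal R(y)^Tw=\xi\|w\|$. Since $e$ is convex with $1$-Lipschitz gradient $\mathcal R$,
$$e(x+w)\ge e(y)+\mathcal R(y)^T(x+w-y),\qquad e(x)\le e(y)+\mathcal R(y)^T(x-y)+\rho^2/2.$$
Hence $e(x+w)-e(x)\ge\xi\|w\|-\rho^2/2$.

Take the trajectory $x_0,\dots,x_T$ of Theorem 4.3, whose length is at least $\ell=(cM/s)^s$. Multiply it by $\lambda=\rho+T\rho^2/(\xi\ell)$. The bound on $T$ ensures that $\lambda+\rho\le A$. Also $\lambda x_0\in\Sigma_\Delta$, by (2.2). Summing over the steps gives
$$\tfrac12\lambda\xi\ell\le\lambda\xi\ell-\tfrac12T\rho^2\le e(\lambda x_0)-e(\lambda x_T)\le2\lambda\|\mathcal R(\lambda x_0)\|.\qquad\square$$

## 7. Regularization using the concave PF.

The lower bound fails as soon as the Lipschitz constant is allowed to exceed one. The next statement is of a known type. See [10] for support recovery by nonconvex penalties, and [15] for nonconvex PFs within a convex objective function. We include it to show that nonexpansiveness is the exact threshold.

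**PROPOSITION 7.1.** *Let the $g_k$ be linearly independent, $\xi>0$, and $0<\varepsilon\le1$. Put $a=\max_k\|a_k\|$ and $g=\sum_k\|g_k\|$. There are $\alpha,\beta>0$ such that, for $\Phi(z)=\beta\sum_k\varphi(g_k^Tz)$ with the concave PF in* (1.2):

(a) *$\mathcal E_y$ is strictly convex and $\mathcal X$ is $(1+\varepsilon)$-Lipschitz;*

(b) *on every model,* (2.1) *holds with $\Delta=16a^2g^3\xi/\varepsilon$, and $B(\mathcal X)=0$.*

The proof is in the appendix. For differences of order $m$, this $\Delta$ is at most $CM^{2m+2}\xi/\varepsilon$, whatever the number of knots.

## 8. Conclusion.

The stability of strongly homogeneous zones established in [12] comes from the behavior of the PF at zero. Recovering the true zones with a uniform radius also involves the global shape of the regularizer. A convex regularizer can always achieve this in denoising, and its least bias is $\xi\Lambda$. This cost is at most $\xi M^{3/2}$ for constant zones. For polynomial zones of higher degree under (H), it is given by (1.3).

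These results concern the Euclidean data-fidelity term and a regularizer chosen independently of the data. Preconditioned methods [13] and thresholded estimators [5] need not be nonexpansive, and the lower bounds do not cover them.

## 9. Appendix.

*Proof of Lemma 2.3.* Fix a smooth function $\chi$ supported in $]-\frac12,\frac12[$ with $\chi(0)=1$. The window $|i-k|<L/2$ lies in $\mathcal S^\circ$. It contains no point of $U$ other than $k$, and at most one point $k'$ of $K$.

If there is no such $k'$, put $f=\chi$. Otherwise put
$$f(t)=\chi(t)\Big(1+\frac{Lt}{k-k'}\Big).$$
The sequence $F_i=f((i-k)/L)$ equals one at $k$ and vanishes at the other points of $U\cup K$. Therefore
$$g_k^Tz=F^TDz=(D^TF)^Tz.$$

Up to sign, the entries of $D^TF$ are differences of order $m$ of $F$. Each is bounded by $L^{-m}\sup|f^{(m)}|$, and at most $L+m\le2L$ of them are nonzero. Finally, $\sup|f^{(m)}|$ is at most $C$ when $f=\chi$, and at most $CL$ otherwise. $\square$

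*Proof of Proposition 7.1.* Put
$$b=4a\xi,\qquad\alpha=\frac{\varepsilon}{(1+\varepsilon)bg^2},\qquad\beta=b/\alpha.$$
Then $\beta\varphi'_+(0)=b$. Also $ag\ge1$, because $g_k^Ta_k=1$.

(a) The function $\varphi(t)+\alpha^2t^2$ is convex, and $\beta\alpha^2g^2=\varepsilon/(1+\varepsilon)$. So $\mathcal E_y(z)-\|z\|^2/(1+\varepsilon)$ is convex in $z$. It follows that
$$\mathcal E_y(\mathcal X(y'))-\mathcal E_y(\mathcal X(y))\ge\|\mathcal X(y')-\mathcal X(y)\|^2/(1+\varepsilon).$$
Adding the same inequality with $y$ and $y'$ exchanged gives the Lipschitz bound.

(b) Let $\Delta\ge16a^2g^3\xi/\varepsilon$, so that $\alpha\Delta/2\ge ag$. Let $x\in\Sigma_\Delta$ have knot set $K$, and let $y=x+n$ with $\|n\|\le\xi$. Let $z$ minimize $\mathcal E_y$ over $V_K$.

Since $\Phi$ is $bg$-Lipschitz, $\|z-P_Ky\|\le bg/2$. Hence, for $k\in K$,
$$|g_k^Tz|\ge\Delta-g(\xi+bg/2)\ge\Delta/2.$$
The restriction of $\mathcal E_y$ to $V_K$ is thus smooth at $z$. Its stationarity gives
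$$\|z-P_Ky\|\le\frac{bg}{2(1+\alpha\Delta/2)^2}\le\xi.\tag{9.1}$$
In particular, $\|y-z\|\le2\xi$.

Stationarity along $V_\emptyset$ shows that $2(y-z)=\sum_k\theta_kg_k$, where $\theta_k=2a_k^T(y-z)$. For $k\in K$, stationarity along $a_k$ gives $\theta_k=\beta\varphi'(g_k^Tz)$. For $k\notin K$, we have $|\theta_k|\le4a\xi=b$. These are the conditions of [12, Theorem 4.3]. They show that the one-sided derivative of $\mathcal E_y$ at $z$ in any direction $v$ is
$$\sum_{k\notin K}\big(b|g_k^Tv|-\theta_kg_k^Tv\big)\ge0.$$
By convexity, $z=\mathcal X(y)$, and (2.1) follows. Taking $n=0$ and letting $\Delta\to\infty$ in (9.1) gives $B(\mathcal X)=0$. $\square$
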